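\documentclass[11pt]{amsart}
\usepackage[margin=1in]{geometry}
\usepackage{amssymb}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\theoremstyle{remark}
\newtheorem{rmk}{Remark}
\newtheorem{exm}{Example}

\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\cP}{\mathcal P}
\newcommand{\dTV}{d_{\mathrm{TV}}}

\begin{document}
\title[Limits of the Modified MME for Generalized Laplace]{Sharp Limits of the Modified Method of Moments\\ for Generalized Laplace Distributions with Small Shape}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We determine how accurately the shape $a$ of a symmetric variance-gamma (generalized Laplace) distribution can be estimated from a fixed finite set of absolute moments of a sample of size $N$, when $a\to0$ and $Na\to\infty$. The moments are centered either at the known location, with any positive orders, or at the sample mean, with orders at least one. No measurable function of them has local minimax relative error of smaller order than $(Na)^{-1/2}$, and we find the exact constant. For the modified moment estimator of Fischer, Gaunt and Sarantsev, centering at the sample mean is asymptotically free when $a$ is fixed. In our regime it is free only if $a\ln N\to\infty$; otherwise a skew-normal limit appears. We then construct an explicit estimator from a logarithmic moment, with location and scale unknown. It is uniformly asymptotically normal over all shapes $a=o(\sqrt N)$, however small. Its relative error has the optimal order $(1+a)/\sqrt N$, with the optimal constant as $a\to0$.

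\vspace{3mm}

\noindent{\bf Keywords:} Variance-gamma distribution; method of moments; minimax lower bound; logarithmic moment
\end{abstract}

\maketitle

\section{Introduction}

\subsection{Symmetric variance-gamma (generalized Laplace) distributions}

The {\it symmetric variance-gamma} (SVG) distribution with shape $a>0$, scale $b>0$ and location $m$ is the law of
\begin{equation}\label{eq:rep}
X=m+\sqrt{bG}\,Z,\qquad G\sim\Gamma(a,1),\quad Z\sim\mathcal N(0,1)\quad\text{independent}.
\end{equation}
Its characteristic function is $e^{i\omega m}(1+b\omega^2/2)^{-a}$ and its variance is $V=ab$. Madan and Seneta \cite{MS} proposed it as a model for asset returns, and \cite{Review} surveys the subsequent work. For an increment of the associated L\'evy process, $a$ is proportional to the time step. Small shapes thus correspond to frequent sampling, and $Na$ measures the total time covered by $N$ increments.

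\subsection{Estimation methods}

When $a\le1/2$ the density is infinite at $m$, so the likelihood is unbounded if $m$ is unknown. Leave-one-out likelihoods were developed to estimate $m$ in this situation \cite{PW,NC}. Kawai \cite{Kawai} proved local asymptotic normality under high-frequency sampling, with the location given in advance. For gamma processes, likelihood methods estimate the shape at rate $\sqrt N$ and the scale at the slower rate $\sqrt{Na}$; see the survey \cite{Masuda}. Likelihood and classic moment estimators for high-frequency variance-gamma data are compared in \cite{FL}.

\subsection{Method of moments estimation}

Let $X_1,\ldots,X_N$ be independent copies of $X$. For $p>0$, put
$$
\hat M_p=\frac1N\sum_{i=1}^N|X_i-\overline X|^p,\qquad \hat M_p'=\frac1N\sum_{i=1}^N|X_i-m|^p,
$$
and write $\hat A=\hat M_1$, $\hat V=\hat M_2$, $\hat K=\hat M_4$. A prime on a statistic means that it is centered at $m$. The classic method of moments estimator (MME) of the shape is $\hat a_c=3\hat V^2/(\hat K-3\hat V^2)$. Fischer, Gaunt and Sarantsev \cite{FGS} introduced a {\it modified MME} $\hat a$, defined by
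\begin{equation}\label{eq:mod}
L(\hat a)=\tfrac12\ln\hat V-\ln\hat A,\qquad L(a)=\tfrac12\ln\frac{\pi a}2+\ln\frac{\Gamma(a)}{\Gamma(a+1/2)}.
\end{equation}
They showed that $L'<0$. For fixed $a$, they proved that $\hat a$ is asymptotically normal, with the same variance as its version $\hat a'$ for known $m$. In their simulations it improves substantially on $\hat a_c$, most of all for small $a$. The same pair of moments was recently used, with fixed shape, in a model for limit order book noise \cite{BGJ}, where the fitted shapes are typically below one.

\subsection{Our contributions}

We ask how much further the modification can be taken for small shapes. Most of the article concerns sequences of shapes such that
\begin{equation}\label{eq:regime}
a_N\to0,\qquad T:=Na_N\to\infty,\qquad N^{-a_N}\to\rho\in[0,1].
\end{equation}
The last condition can always be arranged by passing to a subsequence.

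Our main result, Theorem~\ref{thm:lower}, gives the exact local minimax risk of {\it all measurable functions} of a fixed finite set of absolute moments. The orders may be any positive numbers if $m$ is known, and must be at least one otherwise. In the scale of squared relative error, the risk is larger by a factor of order $1/a$ than that attainable from the whole sample. Table~\ref{tab:summary} lists the main cases. It also shows that the equivalence of $\hat a$ and $\hat a'$ fails under \eqref{eq:regime} unless $\rho=0$, which requires a sample more than exponentially large in $1/a$.

\begin{table}[ht]
\centering
\begin{tabular}{l|c|c}
 & $m$ known & $m$ unknown\\ \hline
Classic MME (optimal for its moments) & $42/(Na)$ & $42/(Na)$\\
Modified MME & $1/(Na)$ & $(1+2\rho^2)/(Na)$\\
Best use of the moments of orders 1 and 2 & $1/(Na)$ & $\bigl(1+(2-4/\pi)\rho^2\bigr)/(Na)$\\
Best use of the whole sample & $1/N$ & $1/N$
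\end{tabular}
\medskip
\caption{Asymptotic squared relative error for the shape under \eqref{eq:regime}.}
\label{tab:summary}
\end{table}

The last row is attained by an explicit estimator in which $\hat A$ is replaced by a logarithmic moment. Such moments are a known tool when the center is given \cite{Oliver,CW}. What is new in this part is a way to eliminate $m$ at no asymptotic cost, uniformly in the shape and with no condition on $Na$.

The closest precedent we know for the effect of centering is due to Segers \cite{Segers}. He showed that the mean absolute deviation has a non-normal limit when a fixed distribution has an atom at its mean. The SVG distribution has no atom, but under \eqref{eq:regime} it behaves as if it had one of mass $\rho$. To our knowledge, lower bounds for arbitrary functions of SVG moments in this regime have not appeared before. They do not follow from the delta method, and the limiting experiment need not be Gaussian.

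\subsection{Organization of this article}

The limit laws and lower bounds for moment estimators are stated in Section~\ref{sec2}. In Section~\ref{sec3} we construct the logarithmic estimator and compare it with a lower bound for all estimators. Section~\ref{sec4} lists open questions. All proofs are in Appendix~\ref{app}.

\section{Lower Bounds for the Method of Moments}\label{sec2}

An estimator is set equal to $+\infty$ when its defining equation has no positive solution. We measure relative error by the logarithm of the ratio of the estimate to $a$. Throughout, $Z_0$ and $Z_1$ are independent standard normal variables.

\subsection{The classic and modified estimators}

The laws of $\hat a_c$, $\hat a'$ and $\hat a$ do not depend on $b$ or $m$.

\begin{thm}\label{thm:limit}
Suppose that $a=a_N$ satisfies \eqref{eq:regime}. Then
$$
\sqrt T\ln\frac{\hat a_c}a\to_d\sqrt{42}\,Z_1,\qquad
\sqrt T\ln\frac{\hat a'}a\to_d Z_1,\qquad
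\sqrt T\ln\frac{\hat a}a\to_d Z_1+\sqrt2\,\rho\,|Z_0|.
$$
The first limit also holds for $\hat a_c'$.
\end{thm}

For $\rho>0$ the last limit is skew-normal, with second moment $1+2\rho^2$. Estimating the location can therefore triple the asymptotic squared error. The reason is that a proportion $\rho$ of the observations lie much closer to $m$ than $\overline X$ does, and each of them contributes about $|\overline X-m|$ to $N\hat A$. For a fixed shape the same effect appears as a slowly decaying correction.

\begin{prop}\label{prop:fixed}
Fix $a\in(0,1/2)$. Then
$$
N^{a}\sqrt N(\hat a-\hat a')\to_d
\frac{(2a)^{a-1/2}\,\Gamma(1/2-a)}{4^a(1+2a)\,\Gamma(1/2+a)\,|L'(a)|}\,|Z_0|^{1+2a}.
$$
\end{prop}

\begin{exm}
For $a=1/4$ and $N=1000$, the mean of this limit corresponds to an upward shift of $0.0070$ in $\hat a$. The simulated biases in \cite[Tables 4 and 6]{FGS} for $b=1$ are $0.0044$ with $m$ known and $0.0108$ with $m$ unknown. Their difference is $0.0064$.
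\end{exm}

\subsection{Arbitrary functions of moments}

Since moment estimators can be infinite, we use a truncated quadratic loss and then let the truncation level grow.

\begin{defn}\label{def:risk}
Given a class of estimators, reference shapes $a_N$ and a rate $\delta_N\to0$, let
$$
r_N(R)=\inf_{\check a}\,\sup\,\E\min\bigl\{\delta_N^{-2}\ln^2(\check a/a),\,4R^2\bigr\}.
$$
The infimum is over the class. The supremum is over $|\ln(a/a_N)|\le R\delta_N$ and $|\ln(b/2)|\le2R\delta_N$, and also over $m\in\mathbb R$ if $m$ is unknown. The {\it local minimax constant} of the class is $\lim_{R\to\infty}\liminf_{N\to\infty}r_N(R)$.
\end{defn}

The reference scale $b=2$ is only a choice of units. The estimators may depend on $N$ and $a_N$.

Fix a set $\cP\subset(0,\infty)$ of $k$ orders, with $2\le k<\infty$. Define vectors $u,v,\mathbf e$ and a matrix $\Sigma$, indexed by $\cP$, by
$$
u_p=2\Gamma(p),\qquad v_p=2\Gamma(p+1),\qquad \mathbf e_p=1_{\{p=1\}},\qquad \Sigma_{pq}=2\Gamma(p+q).
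$$
The vectors $u,v$ are linearly independent. The matrix $\Sigma$ is positive definite, being the Gram matrix of the powers $x^p$ for the measure $2x^{-1}e^{-x}\,dx$ on $(0,\infty)$. Let $\lambda$ minimize $\lambda^\top\Sigma\lambda$ subject to $\lambda^\top u=1$ and $\lambda^\top v=0$, and let $\Pi$ be the orthogonal projection onto $\{u,v\}^\perp$. Take $\xi\sim\mathcal N_k(0,\Sigma)$ independent of $Z_0$, and put
\begin{equation}\label{eq:kappa}
W=\xi+\sqrt2\,\rho\,|Z_0|\,\mathbf e,\qquad
\kappa(\cP,\rho)=\lambda^\top\Sigma\lambda+2\rho^2(\lambda^\top\mathbf e)^2\,\E\,\Var\bigl(|Z_0|\bigm|\Pi W\bigr).
\end{equation}
Clearly $0<\kappa(\cP,0)\le\kappa(\cP,\rho)<\infty$.

\begin{thm}\label{thm:lower}
Assume \eqref{eq:regime}, and take $\delta_N=(Na_N)^{-1/2}$.
\begin{enumerate}
\item[(i)] If $m$ is known, the class of all measurable functions of $(\hat M_p')_{p\in\cP}$ has local minimax constant $\kappa(\cP,0)$.
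\item[(ii)] If $m$ is unknown and $\min\cP\ge1$, the class of all measurable functions of $\overline X$ and $(\hat M_p)_{p\in\cP}$ has local minimax constant $\kappa(\cP,\rho)$.
\end{enumerate}
\end{thm}

\begin{cor}\label{cor:uniform}
Neither class contains an estimator that is uniformly consistent in relative error over $0<a\le1$. More precisely, for either class,
$$
\liminf_{N\to\infty}\ \inf_{\check a}\ \sup_{0<a\le1,\ 1\le b\le3,\ m}\E\min\{\ln^2(\check a/a),1\}>0,
$$
where $m$ is held fixed in case {\rm(i)}.
\end{cor}

\begin{exm}
If $k=2$, then $\Pi=0$ and the constraints determine $\lambda$. For $\cP=\{2,4\}$ we get $\lambda=(1,-1/12)$ and $\kappa=12-40+70=42$. For $\cP=\{1,2\}$ we get $\lambda=(1,-1/2)$ and
$$
\kappa(\{1,2\},\rho)=1+(2-4/\pi)\rho^2.
$$
Theorem~\ref{thm:limit} applies to every sequence of shapes in the neighborhoods of Definition~\ref{def:risk}. Hence $\hat a_c$ and $\hat a'$ make optimal use of their moments, whereas $\hat a$ does so only if $\rho=0$. Since $\hat a/a\to1$ and $N^{-\hat a}\to\rho$ in probability, the corrected estimator
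$$
\hat a\,\exp\Bigl(-\frac{2N^{-\hat a}}{\sqrt{\pi N\hat a}}\Bigr)
$$
removes the mean $2\rho/\sqrt\pi$ of the limit law. It attains $\kappa(\{1,2\},\rho)$ for every $\rho$. No function of $(\overline X,\hat A,\hat V)$ can remove the remaining cost of centering.
\end{exm}

\begin{exm}
Let $\cP=\{1,\ldots,k\}$, and identify $\lambda$ with $f(x)=\sum_p\lambda_px^p$. Then $\lambda^\top\Sigma\lambda$, $\lambda^\top u$ and $\lambda^\top v$ are the integrals of $f^2$, $f$ and $xf$ against $2x^{-1}e^{-x}\,dx$. Expand $f=\sum_{n=1}^kc_n(2n)^{-1/2}xL^{(1)}_{n-1}(x)$ in Laguerre polynomials. By orthogonality and the identity $\int_0^\infty L^{(1)}_{n-1}(x)e^{-x}\,dx=1$, the three integrals equal $\sum c_n^2$, $\sum c_n\sqrt{2/n}$ and $\sqrt2\,c_1$. Therefore
$$
\kappa(\{1,\ldots,k\},0)=\Bigl(\sum_{n=2}^k\frac2n\Bigr)^{-1}.
$$
For known $m$, the modification in \cite{FGS} gains a factor of $42$ over the classic MME. Adding all the integer orders from $3$ to $10$ gains a further factor of less than $4$.
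\end{exm}

\section{Logarithmic Method of Moments}\label{sec3}

\subsection{Main idea}

For small $a$, a moment of positive order is dominated by the roughly $Na$ observations that are not very close to $m$. A logarithmic moment uses all $N$ of them. Let $\psi$ be the digamma function, $\gamma$ Euler's constant, and $B=\E\ln|X-m|$. From \eqref{eq:rep},
$$
\ln V-2B-\gamma-\ln2=H(a):=\ln a-\psi(a).
$$
The function $H$ is a decreasing bijection of $(0,\infty)$ onto itself, familiar from likelihood estimation of a gamma shape. For a known center, this identity gives the analogue of the normalized logarithmic estimator used for radar clutter \cite{Oliver}.

The difficulty is that the logarithm is very sensitive to an error in the center. We borrow the leave-one-out idea of \cite{PW}: each observation is tried as the center for the others, and the smallest result is kept. That is, we define
\begin{equation}\label{eq:log}
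\hat B=\min_{1\le j\le N}\frac1{N-1}\sum_{i\ne j}\ln|X_i-X_j|,\qquad
H(\tilde a)=\ln\hat V-2\hat B-\gamma-\ln2.
\end{equation}
The estimator $\tilde a$ is invariant under changes of location and scale. It has no tuning parameter, involves no Bessel function, and takes $O(N^2)$ operations.

\subsection{Uniform normality and optimality}

Put
\begin{equation}\label{eq:sigma}
\tau^2(a)=\psi'(a)+\frac1a+\frac{\pi^2}2-2,\qquad \sigma(a)=\frac{\tau(a)}{a\psi'(a)-1}.
\end{equation}

\begin{thm}\label{thm:log}
For every positive sequence $\bar a_N=o(\sqrt N)$,
$$
\sup_{0<a\le\bar a_N}\ \sup_{b>0,\ m\in\mathbb R}\ \sup_{x\in\mathbb R}
\Bigl|\PP\Bigl(\frac{\sqrt N}{\sigma(a)}\ln\frac{\tilde a}a\le x\Bigr)-\PP(Z_1\le x)\Bigr|\to0.
$$
Moreover, $\sigma^2(a)\le12(1+a)^2$ for all $a$, and $\sigma(a)\to1$ as $a\to0$.
\end{thm}

In particular, $\tilde a$ has relative error of order $N^{-1/2}$ uniformly over $0<a\le1$, in contrast with Corollary~\ref{cor:uniform}. To show that its rate cannot be improved, we bound the Fisher information.

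\begin{lemma}\label{lem:info}
Let $I(a)$ be the Fisher information for $\ln a$ in one observation, with $m$ and $V$ held fixed. Then $I(a)<1$ and $(1+a)^2I(a)\le81$ for all $a$, and $\limsup_{a\to\infty}a^2I(a)\le3/8$.
\end{lemma}

\begin{thm}\label{thm:all}
Let $a_N=o(\sqrt N)$ and $\delta_N=(1+a_N)/\sqrt N$. Whether or not $m$ is known, the class of all estimators has local minimax constant between $1/81$ and $12$. If $a_N\to0$, the constant equals $1$. Both upper bounds are achieved by using $\tilde a$. If $a_N\to\infty$, the constant is at least $8/3$.
\end{thm}

\begin{rmk}
By \cite{FGS}, the asymptotic variance of $\sqrt N(\hat a_c-a)$ for fixed $a$ is $\frac23a(a+1)(2a+7)(2a+9)$. This is equivalent to $\frac83a^4$ as $a\to\infty$, which matches the last bound in Theorem~\ref{thm:all}. Thus the growth of the error for large shapes, observed in \cite{FGS}, is shared by every estimator.
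\end{rmk}

\subsection{Numerical comparison}

For fixed $a$, the delta method gives the asymptotic variance of $\sqrt N(\hat a-a)$ as
$$
\frac1{L'(a)^2}\Var\Bigl(\frac{(X-m)^2}{2V}-\frac{|X-m|}{\E|X-m|}\Bigr)=\frac{e^{2L(a)}-3/2-1/(4a)}{L'(a)^2}.
$$
At $a=1$ this equals $19.3$. (The value $38.67$ in \cite{FGS} results from using uncentered second moments in the covariance matrix.) The corresponding variance for $\tilde a$ is $a^2\sigma^2(a)$. Table~\ref{tab:var} evaluates these formulas. The logarithmic estimator gains a factor of about five at $a=1/4$, while the modified MME is better at $a=2$.

\begin{table}[ht]
\centering
\begin{tabular}{l|ccccc}
$a$ & $0.1$ & $0.25$ & $0.5$ & $1$ & $2$\\ \hline
Classic MME $\hat a_c$ & $4.86$ & $14.8$ & $40.0$ & $132$ & $572$\\
Modified MME $\hat a$ & $0.160$ & $0.719$ & $3.13$ & $19.3$ & $166$\\
Logarithmic estimator $\tilde a$ & $0.0137$ & $0.139$ & $1.15$ & $13.4$ & $194$
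\end{tabular}
\medskip
\caption{Asymptotic variances for fixed shape.}
\label{tab:var}
\end{table}

\section{Conclusion and Further Research}\label{sec4}

In the regime \eqref{eq:regime}, the modified MME has the best order of error possible for the moment classes of Theorem~\ref{thm:lower}. After a bias correction it also has the best constant for its own statistics. Further moments of the same kind change only the constant. The logarithmic moment changes the order, and reaches the bound for the whole sample.

Our lower bounds do not cover orders below one centered at the sample mean, or sets of orders that vary with $N$. It would be interesting to know how many moments of integer order are needed to recover the rate $N^{-1/2}$. Also, $\tilde a$ relies on very small differences between observations, so our results for it assume unrounded data. The effect of rounding, and the asymmetric family, are left open.

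\appendix

\section{Proofs}\label{app}

The letters $c,C$ denote positive constants that do not depend on $N$. In the first two lemmas, we assume \eqref{eq:regime} and take
\begin{equation}\label{eq:local}
m=0,\qquad a=a_Ne^{\theta_N/\sqrt T},\qquad b=2e^{2\eta_N/\sqrt T},\qquad(\theta_N,\eta_N)\to(\theta,\eta)\in\mathbb R^2.
\end{equation}
By \eqref{eq:rep} and the duplication formula, for every $p>0$,
\begin{equation}\label{eq:moments}
\E|X|^p=a\,(b/2)^{p/2}g_p(a),\qquad g_p(a)=2\Gamma(p)\frac{\Gamma(a+p/2)}{\Gamma(p/2)\Gamma(a+1)}.
\end{equation}
Here $g_p$ is smooth near zero, and $g_p(0)=2\Gamma(p)$. Write $h=\overline X-m$, and define $S=(S_p)_{p\in\cP}$ by
$$
S_p=T^{-1/2}N\bigl(\hat M_p-a_Ng_p(a_N)\bigr).
$$
Define $S'$ in the same way from $\hat M_p'$.

\begin{lemma}\label{lem:weak}
We have $S'\to_d\theta u+\eta v+\xi$. If $\min\cP\ge1$, then $S\to_d\theta u+\eta v+W$.
\end{lemma}

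\noindent\emph{Proof.} {\it Step 1.} Since $a-a_N=o(T^{-1/2})$, formula \eqref{eq:moments} gives
$$
\E S_p'=\sqrt T\bigl(e^{(\theta_N+p\eta_N)/\sqrt T}g_p(a)-g_p(a_N)\bigr)\to\theta u_p+\eta v_p,
\qquad \mathrm{Cov}(S_p',S_q')\to\Sigma_{pq}.
$$
The variable $Nh/\sqrt T$ is centered, has variance tending to $2$, and is uncorrelated with $S'$ by symmetry. Lyapunov's condition holds because $T^{-3/2}N\E|X|^{3p}=O(T^{-1/2})$ for every $p>0$. Hence
\begin{equation}\label{eq:clt}
(S',\,Nh/\sqrt T)\to_d(\theta u+\eta v+\xi,\ \sqrt2\,Z_0).
\end{equation}

{\it Step 2.} For $p>1$, Taylor's formula gives
$$
\bigl||x-h|^p-|x|^p+ph\sgn(x)|x|^{p-1}\bigr|\le C\bigl(|h|^p+1_{\{p>2\}}h^2|x|^{p-2}\bigr).
$$
We sum over the sample. By symmetry and \eqref{eq:moments}, $\sum_i\sgn(X_i)|X_i|^{p-1}=O_P(\sqrt T)$. If $p>2$, then $\sum_i|X_i|^{p-2}=O_P(T)$. Since $h=O_P(\sqrt T/N)$, we obtain
$$
|S_p-S_p'|=O_P\bigl(|h|+|h|^{p-1}+h^2\sqrt T\bigr)=o_P(1).
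$$

{\it Step 3.} For $x\ne0$ we have $|x-h|-|x|=-h\sgn(x)+2(|h|-|x|)_+1_{\{xh>0\}}$. Therefore
\begin{equation}\label{eq:center}
\hat A-\hat A'=|h|\bigl(F_N(h)+O_P(N^{-1/2})\bigr),\qquad
F_N(t)=\frac2N\sum_{i=1}^N\Bigl(1-\frac{|X_i|}{|t|}\Bigr)_+1_{\{tX_i>0\}}.
\end{equation}
We claim that $F_N(h)\to\rho$ in probability. For $n\ge1$, $\E G^{an}=\Gamma(a+an)/\Gamma(a)\to1/(n+1)$. Hence $G^a$, and with it $|X|^{2a}$, converges in law to the uniform distribution on $[0,1]$. Let $t_N=\sqrt{a_N/N}$. For each fixed integer $j$, we have $(a_N^jt_N)^{2a}\to\rho$, and so $\PP(|X|\le a_N^jt_N)\to\rho$. By Chebyshev's inequality, for either sign,
\begin{equation}\label{eq:count}
\frac2N\,\#\{i:0<\pm X_i\le a_N^jt_N\}\to\rho\quad\text{in probability}.
\end{equation}
By \eqref{eq:clt}, $a_Nt_N\le|h|\le t_N/a_N$ with probability tending to one. On this event, choose the sign in \eqref{eq:count} to be that of $h$. Then $F_N(h)$ is at most the quantity \eqref{eq:count} with $j=-1$, and at least $1-a_N$ times that quantity with $j=2$. This proves the claim. Thus $S_1=S_1'+\rho N|h|/\sqrt T+o_P(1)$, and \eqref{eq:clt} completes the proof. \hfill$\Box$

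\vspace{3mm}

Weak convergence does not control arbitrary measurable estimators, so we strengthen it. We use the splitting method familiar from central limit theorems in total variation; see \cite{BC}. The summands of $S$ are dependent through $\overline X$, which we handle by conditioning on the sums of small blocks.

\begin{lemma}\label{lem:tv}
Both limits in Lemma~\ref{lem:weak} hold in total variation.
\end{lemma}

\noindent\emph{Proof.} We treat $S$. For $S'$, replace $h$ by zero throughout.

{\it Step 1.} Let $D=\{x:1<|x|<2\}$, and let $\varphi_w$ be the $\mathcal N(0,w)$ density. The density of $X$, divided by $a$, is
$$
\frac1{\Gamma(a+1)}\int_0^\infty\varphi_{bg}(x)g^{a-1}e^{-g}\,dg.
$$
For large $N$ this lies between two positive constants on $D$. Consequently, at least $cT$ observations fall in $D$ with probability tending to one. Given their indices and all the other observations, they are independent, with a common density between $c$ and $C$ on $D$. Divide them, in order of index, into blocks of size $k+1$, leaving at most $k$ over.

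Let $\mathcal G$ be generated by these indices, the observations outside the blocks, and the sum of each block. Then $h$ is $\mathcal G$-measurable, and the blocks are conditionally independent given $\mathcal G$. Consider a block $(x_0,\ldots,x_k)$ with sum $s$. The conditional density of $(x_1,\ldots,x_k)$ is bounded below by a positive constant on the set where $x_1,\ldots,x_k$ and $x_0=s-x_1-\cdots-x_k$ all belong to $D$. The block contributes to $\sqrt TS$ the vector
$$
\Psi_{s,h}(x_1,\ldots,x_k)=\Bigl(\sum_{l=0}^k|x_l-h|^p\Bigr)_{p\in\cP}.
$$

{\it Step 2.} The constant function $1$ and the odd functions $p\sgn(x)|x|^{p-1}$, $p\in\cP$, are linearly independent on $D$. Choose $x_0^*,\ldots,x_k^*\in D$ at which their matrix of values is nonsingular, and put $s^*=\sum_lx_l^*$. Subtracting the column of $x_0^*$ from the others shows that $\Psi_{s^*,0}$ has a nonsingular Jacobian at $(x_1^*,\ldots,x_k^*)$.

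Apply the inverse function theorem to $(s,h,x)\mapsto(s,h,\Psi_{s,h}(x))$. It gives $\varepsilon>0$ and a ball $\mathcal B\subset\mathbb R^k$ with the following property. If $|s-s^*|<\varepsilon$ and $|h|<\varepsilon$, then $\Psi_{s,h}$ maps an open part of the set in Step 1 diffeomorphically onto $\mathcal B$, with uniformly bounded Jacobian. Fix a probability density $\nu$ such that $\sqrt\nu$ is smooth and compactly supported in $\mathcal B$. For such $s$ and $h$, the conditional law of the block's contribution dominates $c_0\nu$, for a constant $c_0>0$. We can therefore generate this contribution by drawing from $\nu$ with probability $c_0$, and from a residual law otherwise.

The blocks satisfy $|s-s^*|<\varepsilon$ independently, each with probability bounded below. Also $\PP(|h|<\varepsilon)\to1$. Hence
$$
\sqrt TS=_d\Xi+\zeta_1+\cdots+\zeta_n,\qquad \PP(n\ge cT)\to1,
$$
where the $\zeta_i$ are independent with density $\nu$, and are independent of the random pair $(\Xi,n)$.

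{\it Step 3.} We have $\|\sqrt{\nu(\cdot-t)}-\sqrt\nu\|_2\le C|t|$. Squared Hellinger distance is subadditive over products, and Hellinger distance bounds total variation. Given $(\Xi,n)$, shifting every $\zeta_i$ by $\sqrt Tz/n$ thus changes their joint law by at most $C|z|\sqrt{T/n}$ in total variation. It follows that
$$
\dTV(S+z,S)\le C|z|+o(1)\quad\text{uniformly in }z\in\mathbb R^k.
$$
Let $Y$ be the weak limit of $S$, let $\zeta$ be an independent standard normal vector, and fix $t>0$. The density of $S+t\zeta$ converges pointwise to that of $Y+t\zeta$. By Scheff\'e's lemma, these laws converge in total variation. Therefore
$$
\limsup_{N\to\infty}\dTV(S,Y)\le Ct\,\E|\zeta|+\dTV(Y+t\zeta,Y).
$$
The right-hand side tends to zero with $t$, because $Y$ has a density. \hfill$\Box$

\vspace{3mm}

\noindent\emph{Proof of Theorem~\ref{thm:limit}.} Use Lemma~\ref{lem:weak} with $\cP=\{1,2,4\}$ and $\theta_N=\eta_N=0$. Then $\sqrt T\ln(\hat M_p/\E|X|^p)=S_p/u_p+o_P(1)$, where $u_1=u_2=2$ and $u_4=12$. By \eqref{eq:mod},
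$$
\sqrt T\bigl(L(\hat a)-L(a)\bigr)=S_2/4-S_1/2+o_P(1).
$$
The function $L(a)+\frac12\ln a$ is smooth at zero, so $aL'(a)\to-1/2$. The mean value theorem now gives $\sqrt T\ln(\hat a/a)=S_1-S_2/2+o_P(1)$. The same holds with primes, and $\Var(\xi_1-\xi_2/2)=2-4+3=1$.

For the classic estimator, $\hat a_c/(1+\hat a_c)=3\hat V^2/\hat K$, and the same relation holds between $a$ and the true moments. Taking logarithms gives $\sqrt T\ln(\hat a_c/a)=S_2-S_4/12+o_P(1)$, and likewise with primes. Finally, $\Var(\xi_2-\xi_4/12)=42$. \hfill$\Box$

\vspace{3mm}

\noindent\emph{Proof of Proposition~\ref{prop:fixed}.} Take $m=0$ and $b=2$. Substituting $g=x^2/(4y)$ in the mixture integral shows that the density of $X$ is equivalent to $\beta|x|^{2a-1}$ as $x\to0$, where $\beta=\Gamma(1/2-a)/(4^a\sqrt\pi\,\Gamma(a))$. For fixed $t\ne0$, the variable $N^aF_N(t/\sqrt N)$ therefore has variance $O(N^{a-1})$ and mean tending to $\beta|t|^{2a}/(a(1+2a))$. It is nonnegative and increasing in $|t|$ on each half-line, so it converges in probability uniformly on bounded sets. Identity \eqref{eq:center} remains valid for fixed $a$, and $\sqrt Nh\to_d\sqrt{2a}\,Z_0$. Since $a<1/2$, we obtain
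$$
N^{a+1/2}(\hat A-\hat A')\to_d\frac{\beta\,(2a)^{a+1/2}}{a(1+2a)}|Z_0|^{1+2a}.
$$
Also $\hat V-\hat V'=-h^2=O_P(1/N)$. By \eqref{eq:mod} and the mean value theorem, the required limit is the last one divided by $|L'(a)|\,\E|X|$, where $\E|X|=2\Gamma(a+1/2)/(\sqrt\pi\,\Gamma(a))$. \hfill$\Box$

\vspace{3mm}

\noindent\emph{Proof of Theorem~\ref{thm:lower}.} We prove (ii). For (i), replace $S$ by $S'$, put $\rho=0$ in $W$, and omit $\overline X$.

By Lagrange's condition, $\Sigma\lambda$ lies in the span of $u$ and $v$. Thus $\lambda^\top\xi$ is independent of $(\Pi\xi,Z_0)$, and \eqref{eq:kappa} becomes
\begin{equation}\label{eq:pitman}
\kappa(\cP,\rho)=\E\,\Var(\lambda^\top W\mid\Pi W).
\end{equation}
Write $a=a_Ne^{\theta/\sqrt T}$ and $b=2e^{2\eta/\sqrt T}$. The problem is to estimate $\theta$ from $(S,\overline X)$, with $(\theta,\eta)\in[-R,R]^2$. Put $Y=\theta u+\eta v+W$.

{\it Step 1: upper bound.} Let $f_0(y)=\E[\lambda^\top W\mid\Pi W=y]$, and estimate $\theta$ by $\lambda^\top S-f_0(\Pi S)$. The law of this estimator does not depend on $m$. Along any convergent sequence $(\theta_N,\eta_N)$, Lemma~\ref{lem:tv} shows that its error converges in law to $\lambda^\top W-f_0(\Pi W)$. Compactness of $[-R,R]^2$ and \eqref{eq:pitman} give $\limsup_Nr_N(R)\le\kappa(\cP,\rho)$.

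{\it Step 2: passage to the limit.} Give $(\theta,\eta,m)$ the uniform prior on $[-R,R]^2\times[-1,1]$. Condition on $\theta$, $\eta$ and the variables $X_i-m$. Then $S$ and $h$ are fixed, while $\overline X$ is uniform on $[h-1,h+1]$. Replacing $\overline X$ by an independent uniform variable on $[-1,1]$ therefore changes the joint law of $(\theta,\eta,S,\overline X)$ by at most $\E|h|/2\to0$ in total variation. By Lemma~\ref{lem:tv} and dominated convergence, $(\theta,\eta,S)$ converges to $(\theta,\eta,Y)$ in total variation. An independent variable cannot reduce a Bayes risk. So, for $\ell_Q(x)=\min(x^2,Q)$ and $Q\le4R^2$,
$$
\liminf_{N\to\infty}r_N(R)\ge\inf_f\E\,\ell_Q\bigl(f(Y)-\theta\bigr).
$$

{\it Step 3: the limiting problem.} We use the classical argument for minimaxity of the Pitman estimator \cite{GS}. Choose $\mu$ with $\mu^\top u=0$ and $\mu^\top v=1$. The vector $Y$ is determined by
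$$
\theta^*=\lambda^\top Y=\theta+\lambda^\top W,\qquad \eta^*=\mu^\top Y=\eta+\mu^\top W,\qquad \Pi Y=\Pi W.
$$
Hence $f(Y)-\theta=\lambda^\top W-f_1(\theta^*,\eta^*,\Pi W)$ for some measurable $f_1$. The laws of $(\theta^*,\eta^*,W)$ and $(\theta,\eta,W)$ differ in total variation by at most $\E(|\lambda^\top W|+|\mu^\top W|)/(2R)$. Since $(\theta,\eta)$ is independent of $W$,
$$
\inf_f\E\,\ell_Q\bigl(f(Y)-\theta\bigr)\ge\E\,\inf_{t\in\mathbb R}\E\bigl[\ell_Q(\lambda^\top W-t)\bigm|\Pi W\bigr]-\frac{CQ}R.
$$
Let $R\to\infty$ and then $Q\to\infty$. For each conditional law, the minimizing $t$ stays bounded as $Q$ grows, so by Fatou's lemma the inner infimum increases to the conditional variance. Monotone convergence and \eqref{eq:pitman} finish the proof. \hfill$\Box$

\vspace{3mm}

\noindent\emph{Proof of Corollary~\ref{cor:uniform}.} Let $s_N$ be the minimax risk in the statement, and suppose that $s_N\to0$ along a subsequence. Choose $T\to\infty$ with $T\le\sqrt N$, so slowly that $Ts_N\to0$ along this subsequence. Then $a_N=T/N$ satisfies \eqref{eq:regime} with $\rho=1$. For each $R$ and all large $N$, we have $r_N(R)\le Ts_N$. The local minimax constant is then zero, contrary to Theorem~\ref{thm:lower}. \hfill$\Box$

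\vspace{3mm}

The next lemma controls the minimization in \eqref{eq:log}. It uses only the fact that $X$ is a scale mixture of centered normal variables.

\begin{lemma}\label{lem:profile}
Let $m=0$ and $\Delta_j=\sum_{i\ne j}\ln|1-X_j/X_i|$. There is an absolute constant $C$ such that, for all $a,b>0$ and $N\ge2$,
$$
\PP\Bigl(-4N^{2/5}\ln N\le\min_j\Delta_j\le\ln N\Bigr)\ge1-\frac CN.
$$
\end{lemma}

\noindent\emph{Proof.} {\it Step 1.} Let $J$ be the index of the smallest $|X_j|$. The factors $1-X_J/X_i$, $i\ne J$, are positive. Given all absolute values and the sign of $X_J$, they are independent with mean one. Thus $\E e^{\Delta_J}=1$, and $\PP(\Delta_J>\ln N)\le1/N$.

{\it Step 2.} We show that
\begin{equation}\label{eq:neg}
\E|1-t/Z|^{-s}\le1+Cs^{5/2}\qquad\text{for all }t\in\mathbb R,\quad 0<s\le1/2.
\end{equation}
We may assume $t>0$. For $w>0$, pair the point $z=t(1+w)/2$ with its reflection $t-z$, and put $d=d(w)=\ln\frac{1+w}{|1-w|}>0$. At these two points, $|1-t/z|^{-s}$ takes the values $e^{sd}$ and $e^{-sd}$. Moreover, $\varphi_1(t-z)=\varphi_1(z)e^{t^2w/2}$. Hence
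$$
\E|1-t/Z|^{-s}-1=\int_0^\infty\frac t2\,\varphi_1(z)\,(e^{sd}-1)\bigl(1-e^{t^2w/2-sd}\bigr)\,dw.
$$
The integrand is positive only where $t^2w/2<sd$. There we have $t/2<(sd/w)^{1/2}$, and the product of the last two factors is at most $(sd)^2e^{d/2}$. So the integral is at most
$$
s^{5/2}\int_0^\infty w^{-1/2}d(w)^{5/2}e^{d(w)/2}\,dw.
$$
The last integrand is bounded near zero, is $O(|1-w|^{-3/4})$ near one, and is $O(w^{-3})$ at infinity. This proves \eqref{eq:neg}.

{\it Step 3.} Write $X_i=\sqrt{bG_i}\,Z_i$ as in \eqref{eq:rep}. Conditioning on $X_j$ and all the $G_i$, and applying \eqref{eq:neg} to each factor, we get $\E e^{-s\Delta_j}\le\exp(CNs^{5/2})$. Take $s=N^{-2/5}/2$. Markov's inequality gives $\PP(\Delta_j<-4N^{2/5}\ln N)\le e^CN^{-2}$, and it remains to sum over $j$. \hfill$\Box$

\vspace{3mm}

\noindent\emph{Proof of Theorem~\ref{thm:log}.} {\it Step 1.} We have $\psi'(a)=\int_0^\infty e^{-at}\frac t{1-e^{-t}}\,dt$ and $1+t/2<t/(1-e^{-t})<1+t$. Therefore
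\begin{equation}\label{eq:trigamma}
\tfrac12<q(a):=a^2\psi'(a)-a<1,\qquad q(0+)=1,\qquad q(\infty)=\tfrac12.
\end{equation}
Since $\sigma=a\tau/q$, we get $\sigma^2(a)\le4(1+2a+3a^2)\le12(1+a)^2$ and $\sigma(0+)=1$. Also, $\tau(a)$ lies between constant multiples of $1+1/a$.

Take $m=0$ and $b=1$. It suffices to prove convergence in law along an arbitrary sequence $a=a_N=o(\sqrt N)$, and we may pass to subsequences.

{\it Step 2.} Put $U_i=\ln X_i^2-2B$. These variables are centered, with variance $\psi'(a)+\pi^2/2$ and fourth cumulant $\psi'''(a)+\psi'''(1/2)$. The series for the polygamma functions give $\psi'''\le6(\psi')^2$. Hence $\E U_i^4\le C\tau^4$, and $\max_i|U_i|=O_P(\tau N^{1/4})$. For every $j$,
$$
2\sum_{i\ne j}\ln|X_i-X_j|=2(N-1)B+\sum_{i=1}^NU_i-U_j+2\Delta_j.
$$
Minimize over $j$ and apply Lemma~\ref{lem:profile}. As $\tau$ is bounded below, this yields
\begin{equation}\label{eq:B}
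2(\hat B-B)=\frac1N\sum_{i=1}^NU_i+o_P(\tau/\sqrt N).
\end{equation}

{\it Step 3.} Let $\hat H=\ln\hat V-2\hat B-\gamma-\ln2$. We show that
\begin{equation}\label{eq:H}
\sqrt N\bigl(\hat H-H(a)\bigr)/\tau\to_dZ_1.
\end{equation}
Suppose first that $a$ is bounded away from zero. Then $X^2/V$ has bounded fourth moment, and $\ln(\hat V/V)=N^{-1}\sum_i(X_i^2/V-1)+O_P(1/N)$. From \eqref{eq:rep},
$$
\Var(X^2/V)=2+3/a,\qquad
\mathrm{Cov}(X^2/V,\ln X^2)=\psi(a+1)-\psi(a)+\psi(\tfrac32)-\psi(\tfrac12)=2+1/a.
$$
So $X_i^2/V-1-U_i$ has variance $\tau^2$, and \eqref{eq:H} follows from \eqref{eq:B} and Lyapunov's theorem.

Now suppose that $a\to0$. Then $\tau^2\sim\Var(U_i)\sim a^{-2}$. By \eqref{eq:B} and Lyapunov's theorem, it is enough to show that
\begin{equation}\label{eq:V}
a\sqrt N\ln(\hat V/V)\to0\quad\text{in probability}.
\end{equation}
If $Na\to\infty$, this follows from $\hat V/V=1+O_P((Na)^{-1/2})$.

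It remains to treat bounded $Na$, in which case $a\sqrt N\to0$. The positive part in \eqref{eq:V} is negligible because $\E\hat V\le V$. For the negative part, let $t=\exp(-N^{-3/4}/a)$. Then
$$
\PP(G\le t)\le t^a/\Gamma(a+1)=1-N^{-3/4}+O(1/N).
$$
Thus $N\PP(X^2>t)\ge N\PP(G>t)\PP(|Z|>1)\to\infty$. With probability tending to one, some $X_i^2$ exceeds $t$ and both signs occur in the sample. The range of the sample then exceeds $\sqrt t$, so $\hat V\ge t/(2N)$. Consequently $\ln(\hat V/V)\ge-N^{-3/4}/a-C$, which proves \eqref{eq:V}.

{\it Step 4.} We have $aH'(a)=-q(a)/a$. By \eqref{eq:trigamma} and continuity, $q(ae^t)/q(a)\to1$ as $t\to0$, uniformly in $a$. Since $\sigma/\sqrt N\to0$, for each fixed $x$,
$$
H\bigl(ae^{x\sigma/\sqrt N}\bigr)-H(a)=-(1+o(1))\,x\tau/\sqrt N.
$$
The event $\{\tilde a\le ae^{x\sigma/\sqrt N}\}$ equals $\{\hat H\ge H(ae^{x\sigma/\sqrt N})\}$. By \eqref{eq:H}, its probability tends to $\PP(Z_1\le x)$. \hfill$\Box$

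\vspace{3mm}

\noindent\emph{Proof of Lemma~\ref{lem:info}.} Take $X=\sqrt{G/a}\,Z$. The Fisher information for $\ln a$ in $G/a$ is $q(a)$, and the score of $X$ is the conditional expectation of the score of $G/a$. Hence $I(a)\le q(a)<1$.

Now let $a\ge8$, and let $p_a$ be the density of $X$. Its Fourier transform is $(1+y)^{-a}$ with $y=\omega^2/(2a)$. Since $\ln(1+y)-y/(1+y)=y^2\int_0^1r(1+ry)^{-2}\,dr$, the Fourier transform of $a\,\partial_ap_a$ is
$$
-\frac{\omega^4}{8a}\int_0^12r\,(1+y)^{-a}(1+ry)^{-2}\,dr.
$$
Let $f$ be the density of $G$. Let $f_r$ be that of $G+rG'$, where $G'\sim\Gamma(2,1)$ is independent of $G$, and put $\bar f=\int_0^12rf_r\,dr$. Fourier inversion gives
$$
a\,\partial_ap_a(x)=-\frac1{8a}\int_0^\infty\varphi^{(4)}_{g/a}(x)\,\bar f(g)\,dg.
$$
So the score for $\ln a$ is
$$
-\frac1{8a}\,\E\Bigl[\frac{\bar f(G)}{f(G)}\,\frac{a^2}{G^2}\,(Z^4-6Z^2+3)\Bigm|X\Bigr].
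$$
For $0<t<g$ we have $f(g-t)/f(g)\le e^{t-(a-1)t/g}$. Hence
$$
\frac{f_r(g)}{f(g)}\le\int_0^\infty\frac t{r^2}\,e^{-t/r+t-(a-1)t/g}\,dt
=\Bigl(1-r+r\,\frac{a-1}g\Bigr)^{-2}\le\max\Bigl(1,\frac g{a-1}\Bigr)^2.
$$
Jensen's inequality and $\E(Z^4-6Z^2+3)^2=24$ now give
$$
a^2I(a)\le\frac38\,\E\max\Bigl(\frac aG,\frac a{a-1}\Bigr)^4.
$$
Here $\E(a/G)^4=a^4/((a-1)(a-2)(a-3)(a-4))$. Thus $a/G\to1$ in $L^4$, and the right-hand side tends to $3/8$. Bounding the maximum of the fourth powers by their sum gives $a^2I(a)<3$ for $a\ge8$. Together with $I<1$, this implies $(1+a)^2I(a)\le81$ for all $a$. \hfill$\Box$

\vspace{3mm}

\noindent\emph{Proof of Theorem~\ref{thm:all}.} The upper bounds follow from Theorem~\ref{thm:log}, since the loss is bounded and continuous.

For the lower bounds, restrict to $m=0$, $a=a_Ne^t$ and $b=2e^{-t}$, with $|t|\le d:=R\delta_N$. Along this curve $V$ is constant. Project any estimator of $t$ onto $[-d,d]$. The squared error of the projection, divided by $\delta_N^2$, is at most the loss of the original estimator in Definition~\ref{def:risk}.

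We apply the van Trees inequality \cite{GL}. For a smooth one-parameter family with Fisher information at most $I^*$ on $[-d,d]$, and the prior density $d^{-1}\cos^2(\pi t/(2d))$, it bounds the Bayes squared error from $N$ observations below by $(NI^*+\pi^2/d^2)^{-1}$. Thus
$$
r_N(R)\ge\Bigl((1+a_N)^2\sup_{|t|\le R\delta_N}I(a_Ne^t)+\frac{\pi^2}{R^2}\Bigr)^{-1}.
$$
Since $\delta_N\to0$, Lemma~\ref{lem:info} bounds the upper limit of the first term by $81$ in general, by $1$ if $a_N\to0$, and by $3/8$ if $a_N\to\infty$. Letting $R\to\infty$ completes the proof. \hfill$\Box$

\end{document}
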